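# The Evidence of Linear Covariance Models Becomes Unimodal at $m^{5/4}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evidence maximization learns the variance parameters of a Gaussian model from the marginal likelihood. This objective is not concave and can have many local maxima. We determine how many samples remove them. For every well-specified model whose $m\times m$ covariance matrix is linear in the parameters, order $m^{5/4}$ samples suffice for the evidence to have exactly one stationary point with high probability, although the model may have order $m^2$ parameters. The exponent is sharp, so no sample size proportional to $m$ works for all models. If the parameters are subject to convex constraints, the sharp threshold is $m^2$. For sparse Bayesian learning with a random dictionary of $n$ columns, we show that every stationary point locates all but a vanishing fraction of $k\lesssim m^2/\log^2(en/k)$ sources once the number of samples is large compared with $k\ge m$. This is the scaling law conjectured by Fengler et al. (2021). All upper bounds rest on one inequality that holds at every stationary point.

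## 1 INTRODUCTION

Many probabilistic models explain an observation $y\in\mathbb R^m$ as $y=\Phi x+e$, with Gaussian latent variables $x$ and Gaussian noise $e$. The covariances of $x$ and $e$ are commonly learned by maximizing the *evidence*, or type-II likelihood (MacKay, 1992). Examples are variance component models, Gaussian processes with a linear combination of kernels, and sparse Bayesian learning (SBL; Tipping, 2001; Wipf and Rao, 2007). In each of them, the covariance $\Sigma$ of $y$ is an affine function of the parameters.

Let $y_1,\dots,y_N$ be independent samples of $\mathcal N(0,\Sigma_*)$ with $\Sigma_*\succ0$, and let $S=\frac1N\sum_l y_ly_l^\top$. Up to a constant, the log-evidence is $-\frac N2\ell(\Sigma)$, where

$$\ell(\Sigma)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad K_\Sigma:=-\nabla\ell(\Sigma)=\Sigma^{-1}(S-\Sigma)\Sigma^{-1}.$$

Since $\ell$ is not convex, local algorithms can only be expected to reach stationary points.

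**Definition 1 (Models and stationary points).** A *convex model* is a closed convex set $\mathcal M$ of symmetric $m\times m$ matrices that contains $\Sigma_*$. It is a *linear model* if $\mathcal M$ is an affine subspace. It is an *SBL model* if

$$\mathcal M=\Big\{\sigma^2I+\sum_{i=1}^n\gamma_i\varphi_i\varphi_i^\top:\ \gamma\ge0\Big\}$$

for given unit vectors $\varphi_i$ and given $\sigma^2\ge0$. A positive definite $\Sigma\in\mathcal M$ is *stationary* if $\langle K_\Sigma,A-\Sigma\rangle\le0$ for all $A\in\mathcal M$.

Stationary points include all local maxima and saddle points of the evidence. For SBL they correspond to the Karush–Kuhn–Tucker points in $\gamma$. If there is only one stationary point, every ascent method whose limit points are stationary converges to the global maximum from any start.

Our main result is that, in the worst case over linear models, the evidence becomes unimodal in this sense at

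$$N\asymp m^{5/4}.$$

The exponent comes from a bias. The estimator near $\Sigma_*$ has a systematic error whose Frobenius norm can be of order $m^{5/2}/N^2$. If this quantity is small, no other stationary point exists (Theorem 2). If it is large, a single linear constraint can turn it into a second local maximum (Theorem 4). The same method gives the threshold for convex models (Theorems 1 and 4) and recovery guarantees for SBL with far more sources than measurements (Theorem 3).

## 2 RELATED WORK

Likelihood theory for linear covariance models goes back to Anderson (1973). Sturmfels et al. (2020) compute their critical points algebraically and exhibit multiple local maxima. The closest work is by Zwiernik et al. (2017). They observe that $\ell$ is convex on $\{0\prec\Sigma\prec2S\}$, show that this region contains $\Sigma_*$ once $N$ exceeds a constant multiple of $m$, and conclude that from about $N=14m$ the problem behaves as if it were convex. Convexity on a region does not exclude stationary points outside it, and Theorem 4 shows that this conclusion cannot hold uniformly over models.

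Bounds that hold at all stationary points are known for other nonconvex estimators (Loh and Wainwright, 2015). Uniform convergence of landscapes (Mei et al., 2018) requires, without sparsity, a bounded parameter set and more samples than parameters. We know of no earlier guarantee of unimodality for all linear models with $N\ll m^2$.

For SBL with many samples, Wipf and Rao (2007) and Balkan et al. (2014) treat exactly orthogonal sources, which amounts to $S=\Sigma_*$. Busbib and Wiesel (2025) show that the landscape of a Toeplitz model is asymptotically benign. Khanna and Murthy (2017) give finite-sample support guarantees based on global maximization. Fengler et al. (2021) prove a scaling law for nonnegative least squares and for a combinatorial likelihood estimator, and conjecture that local maximization of the evidence achieves it too. Xiao and Slock (2026) study stationary points of SBL for a single sample.

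Our starting point is that one derivative in the variances already constrains every stationary point. If $\mathcal M$ is a cone, the direction $\pm\Sigma$ gives $\operatorname{tr}(\Sigma^{-1}S)=m$, so the log-evidence per sample is the negative entropy of the fitted Gaussian. Damm et al. (2023) use variance derivatives in this way for variational autoencoders. We use the direction $A-\Sigma$ for a data-dependent reference $A$.

## 3 THE EVIDENCE AT STATIONARY POINTS

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letters $C,c$ denote positive absolute constants whose values may change. We put

$$\varepsilon=\sqrt{m/N},\qquad \delta=m^{5/2}/N^2=\varepsilon^4\sqrt m .$$

Applying the same congruence to $S$, $\Sigma_*$ and $\mathcal M$ preserves stationarity, so we may whiten with respect to any positive definite matrix.

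The singular values of an $N\times m$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Hence, for $\Sigma_*=I$ and $N\ge m$,

$$\|S-I\|\le C\varepsilon\quad\text{with probability at least }1-2e^{-m}.\tag{1}$$

If $S\succ0$, the sublevel sets of $\ell$ are compact subsets of the positive definite cone. A global maximum of the evidence then exists, and it is stationary.

### 3.1 An Inequality for Convex Models

The following deterministic lemma separates the directions in which a stationary point is much too large from the remaining ones.

**Lemma 1.** Let $\mathcal M$ be a convex model, and let $A\in\mathcal M$ be positive definite with $\|A^{-1/2}SA^{-1/2}-I\|\le1/6$. Let $\Sigma$ be stationary and put $D=\|I-A^{1/2}\Sigma^{-1}A^{1/2}\|_F$. Then $\Sigma-A=R+U$ with symmetric matrices satisfying

$$U\succeq0,\qquad \operatorname{rank}U\le4D^2,\qquad R\preceq A,\qquad \|R\|_F\le2\|A\|D,$$

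and

$$D^2\le2\langle K_A,R\rangle.\tag{2}$$

If $\Sigma\preceq2A$, then $U=0$.

*Proof.* By whitening, it suffices to treat $A=I$. Then $K_A=S-I$. With $F=I-\Sigma^{-1}$, stationarity gives

$$0\ge\langle K_\Sigma,I-\Sigma\rangle=\operatorname{tr}\big(S(\Sigma^{-2}-\Sigma^{-1})\big)+\operatorname{tr}F=\operatorname{tr}(SF^2)-\langle K_A,F\rangle.$$

Split $\Sigma-I$ spectrally into the part $R$ with eigenvalues in $(-1,1]$ and the part $U$ with eigenvalues above $1$. An eigenvalue $\lambda$ of $\Sigma-I$ corresponds to the eigenvalue $f=\lambda/(1+\lambda)$ of $F$.

If $\lambda\le1$, then $|\lambda|\le2|f|$ and $|f-\lambda|=f^2(1+\lambda)\le2f^2$. If $\lambda>1$, then $f>1/2$, so $1\le4f^2$ and $f\le2f^2$. This gives the stated properties of $R$ and $U$, as well as $\|F-R\|_*\le2D^2$. Therefore

$$\tfrac56D^2\le\operatorname{tr}(SF^2)\le\langle K_A,F\rangle\le\langle K_A,R\rangle+\tfrac13D^2.\qquad\square$$

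Only the rank of $U$ is controlled. Its eigenvalues may be arbitrarily large.

**Lemma 2.** Let $\mathcal M$ be a convex model with $\|S-I\|\le1/20$. If every stationary point satisfies $\|\Sigma-I\|\le1/20$, there is exactly one.

*Proof.* Let $A$ and $\Sigma$ be stationary. Lemma 1 applies with $U=0$. Thus $D^2\le2\langle K_A,\Sigma-A\rangle$, which is at most zero because $A$ is stationary. Hence $\Sigma=A$. $\square$

**Theorem 1.** Consider any convex model and let $N\ge Cm$. With probability at least $1-2e^{-m}$, all stationary points satisfy

$$\|I-\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}\|_F\le Cm/\sqrt N.$$

If $N\ge Cm^2$, there is exactly one stationary point on this event.

*Proof.* Take $A=\Sigma_*=I$. By (1) and (2), $D\le4\|S-I\|_F\le Cm/\sqrt N$. If $N\ge Cm^2$, then $D\le1/21$. This implies $\|\Sigma-I\|\le1/20$, and Lemma 2 applies. $\square$

### 3.2 Unimodality of Linear Models

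To go below $m^2$ samples we need a better reference point than $\Sigma_*$. Let $\Sigma_*=I$ and $\mathcal M=I+\mathcal L$. Within the symmetric matrices, let $P$ and $Q$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp$.

**Proposition 1.** Let $N\ge Cm$. With probability at least $1-Ce^{-m}$, there are $A\in\mathcal M$ and a symmetric matrix $Y$ such that

1. $\|A-I\|\le C\varepsilon$;
2. $\|K_A-QY\|_F\le C\delta$;
3. $|\langle Y,QU\rangle|\le C\varepsilon\sqrt{j\log m}\,\|QU\|_F$ for all $j$ and all $U\succeq0$ of rank $j$.

The matrix $A$ solves the likelihood equations to third order in $S-I$, with the mean of the cubic term removed. Property 3 holds because the matrices $QU$ form a family with only $mj$ parameters. The full proof is in Appendix A.

**Theorem 2.** Consider any linear model and let $N\ge Cm^{5/4}$. With probability at least $1-Ce^{-m}$, the evidence has exactly one stationary point $\hat\Sigma$. It is the global maximum, and

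$$\|\Sigma_*^{-1/2}\hat\Sigma\,\Sigma_*^{-1/2}-I\|\le C\Big(\sqrt{\frac mN}+\frac{m^{5/2}}{N^2}\Big).$$

*Proof.* Let $\Sigma_*=I$, and work on the events of (1) and Proposition 1. Apply Lemma 1 to the matrix $A$ of the proposition and an arbitrary stationary point $\Sigma$. Let $j=\operatorname{rank}U$.

Since $R+U=\Sigma-A$ lies in $\mathcal L$, we have $QR=-QU$. In particular $\|QU\|_F\le\|R\|_F$, however large $U$ is. Properties 2 and 3 now give

$$\langle K_A,R\rangle=-\langle Y,QU\rangle+\langle K_A-QY,R\rangle\le C\big(\varepsilon\sqrt{j\log m}+\delta\big)\|R\|_F.$$

Inserting $j\le4D^2$ and $\|R\|_F\le4D$ into (2) yields

$$D^2\le C\varepsilon\sqrt{\log m}\;D^2+C\delta D.$$

For $N\ge Cm^{5/4}$ with $C$ large, both $\varepsilon\sqrt{\log m}$ and $\delta$ are as small as we wish. Hence $D\le C\delta<1/2$, which forces $j=0$. It follows that

$$\|\Sigma-I\|\le\|A-I\|+\|R\|_F\le C(\varepsilon+\delta)\le1/20.$$

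This holds for all stationary points, so Lemma 2 completes the proof. $\square$

The failure probability for uniqueness can be improved to $C\exp(-cN^{4/5})$. To see this, append independent coordinates of known unit variance until the dimension is $\lfloor(N/C)^{4/5}\rfloor$. Doing so leaves the stationary points unchanged.

### 3.3 Sparse Bayesian Learning

SBL models are not linear, because of the constraint $\gamma\ge0$. Theorem 1 applies to every dictionary, and much more can be said for well-spread ones. Let $\Phi_J$ be the matrix with columns $\varphi_i$, $i\in J$, and put $\mathcal Ah=\sum_ih_i\varphi_i\varphi_i^\top$.

**Assumption 1.** The dictionary has the following properties, for an integer $k$ and a constant $b\ge1$.

- **(i)** Every $2k$-sparse $h$ satisfies $\frac12\|h\|_2^2\le\|\sum_ih_i(\varphi_i\varphi_i^\top-I/m)\|_F^2\le\frac32\|h\|_2^2$.
- **(ii)** For every nonempty $J$ there is $X_J\succeq0$ with
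$$\Phi_J\Phi_J^\top\preceq b\Big(1+\frac{|J|}m\Big)I+X_J,\qquad\operatorname{tr}X_J\le\frac{b|J|}m\log\frac{en}{|J|}.$$

Suppose the columns are independent and uniform on the sphere, and

$$m\le k\le n,\qquad k\log^2(en/k)\le cm^2.\tag{3}$$

Then Assumption 1 holds with probability tending to one as $m\to\infty$. For (i), this is the restricted isometry theorem for centered Khatri–Rao products (Fengler and Jung, 2019; Fengler et al., 2021). We verify (ii) with $b=32$ in Appendix B. Constants in this subsection may depend on $b$.

**Theorem 3.** Consider an SBL model satisfying Assumption 1 and (3). Let $\Sigma_*=\sigma^2I+\mathcal A\gamma^*\succ0$, where $\gamma^*\ge0$ has at most $k$ nonzero entries.

**(a)** If $N\ge Ck$, then with probability at least $1-2e^{-m}$ every stationary $\hat\gamma$ satisfies

$$\sum_{i=1}^n\min\big\{(\hat\gamma_i-\gamma_i^*)^2,\ \|\Sigma_*\|^2\big\}\le C\|\Sigma_*\|^2\,\frac{m^2}N.$$

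**(b)** Let $\kappa$ be the condition number of $\Sigma_*$. If $N\ge C\kappa^2k\log n$, then with probability at least $1-2e^{-m}-1/n$ every stationary $\hat\gamma$ is a global maximum of the evidence and satisfies

$$\|\hat\gamma-\gamma^*\|_2\le C\kappa\|\Sigma_*\|\sqrt{k\log(n)/N}.$$

The proof applies Lemma 1 with $A=\Sigma_*$ and shows that a matrix $U$ of rank $j$ accounts for only $O(j)$ inflated variances. It is given in Appendix B.

**Corollary 1.** Let the columns be uniform on the sphere and independent of each other and of $\gamma^*$. Assume (3) and $N\ge Ck$. Suppose $\gamma^*$ has $k$ nonzero entries, all in $[1,\rho]$, and $0<\sigma^2\le\rho k/m$. With probability tending to one as $m\to\infty$, for every stationary $\hat\gamma$ the set $\{i:\hat\gamma_i>1/2\}$ differs from the true support in at most $C\rho^2k^2/N$ indices.

*Proof.* Write the columns as normalized Gaussian vectors, as in Appendix B. The singular value bound, applied to the $k$ active columns, gives $1\le\|\Sigma_*\|\le C\rho k/m$ with probability tending to one. Each misclassified index contributes at least $1/4$ to the sum in Theorem 3(a). $\square$

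For fixed $\rho$, the number of errors is $o(k)$ whenever $k/N\to0$. This is the scaling law that Fengler et al. (2021) conjecture for local likelihood maximization. They work with circular complex Gaussians. Lemmas 1 and 2 and Appendix B apply to that case with adjoints in place of transposes and different absolute constants.

## 4 SHARPNESS OF THE THRESHOLDS

**Theorem 4.** Let $m$ be sufficiently large and $\Sigma_*=I$.

**(a)** There is a linear subspace $\mathcal M\ni I$ with the following property. For every $N$ with $2m\le N\le cm^{5/4}$, with probability at least $1-C/m$, the evidence has one local maximum with $\Sigma_{mm}<2$ and another with $\Sigma_{mm}>m$. If moreover $N\le cm^{5/4}/(\log m)^{1/4}$, every global maximum has $\Sigma_{mm}>m$.

**(b)** There is a convex model that has two such local maxima, with the same probability, for every $N$ with $2m\le N\le cm^2$.

*Proof.* Both models consist of matrices $\operatorname{diag}(\Sigma',v)$ with a scalar $v$. Thus $\ell=\ell'(\Sigma')+\phi(v)$, where $\ell'$ is the objective for the leading block $S'$ of $S$, and $\phi(v)=\log v+S_{mm}/v$. Let $g(v)$ be the minimum of $\ell'$ over the model at fixed $v$.

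Outside an event of probability $Ce^{-cm}$, we have $I/20\preceq S\preceq4I$ and $S_{mm}\in[0.9,1.1]$. We also need that a fixed $p\times p$ principal block $S_0$ of $S$ satisfies

$$\|S_0-I\|_F^2\ge\frac{p^2}{2N}\quad\text{with probability at least }1-C/p^2.\tag{4}$$

Indeed, the left side has mean $p(p+1)/N$. By the Gaussian Poincaré inequality, its variance is at most $\frac{16}N\mathbb E\operatorname{tr}\big((S_0-I)^2S_0\big)\le Cp^2/N^2$. Finally, we use the elementary bound

$$\psi(x):=\log x+\frac1x-1\ge\frac{(x-1)^2}{2\max(1,x)^2}.\tag{5}$$

**Two barriers.** It suffices to find $\hat v>2m$ such that

$$g(1)\le g(2)+0.1,\qquad g(\hat v/2)>g(\hat v)+\log2.\tag{6}$$

Since $\phi(2)-\phi(1)>0.1$, the minimum of $\ell$ over $\{v\le2\}$ is then attained at some $v<2$. Since $\phi(\hat v)-\phi(\hat v/2)<\log2$, the minimum over $\{v\ge\hat v/2\}$ is attained at some $v>\hat v/2$. Both points are local maxima of the evidence on $\mathcal M$.

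**The linear model.** Let $m=2p+1$. For even $m$, add in front one independent coordinate with its own free variance. With a scalar $a$, a $p\times p$ matrix $B$ and a symmetric matrix $\Theta$ as parameters, set

$$\Sigma'=\begin{pmatrix}aI_p&B^\top\\B&\Theta\end{pmatrix},\qquad t=\frac{\operatorname{tr}\Theta}p-a,\qquad v=a+m^2t.$$

These matrices form a linear space that contains $I$.

*First barrier.* Let $\Sigma'$ attain $g(2)$. If $\ell'(\Sigma')\ge\ell'(I)$, then $g(1)\le g(2)$. Otherwise the eigenvalues $\mu_i$ of $\Sigma'^{-1}$ satisfy

$$\sum_i(\mu_i/40-3)\le\sum_i(\mu_i/20-\log\mu_i)\le\ell'(I)\le4m,$$

so $\operatorname{tr}\Sigma'^{-1}\le Cm$. Increasing $a$ by $1/(m^2-1)$ changes $v$ from $2$ to $1$. It does not increase the trace term of $\ell'$. By concavity, it raises the log-determinant by at most $\operatorname{tr}\Sigma'^{-1}/(m^2-1)$. Hence $g(1)\le g(2)+C/m$.

*The bias.* Use the regression parameters $W=B/a$ and $\Psi=\Theta-aWW^\top\succ0$. In terms of the $p\times p$ blocks $S_{ij}$ of $S'$, the minimizer of $\ell'$ is

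$$\hat a=\operatorname{tr}S_{11}/p,\qquad\hat W=S_{21}S_{11}^{-1},\qquad\hat\Psi=S_{22}-S_{21}S_{11}^{-1}S_{12}.$$

Let $\hat t$ and $\hat v$ be the corresponding values. The eigenvalue bounds on $S$ give $\|\hat W\|\le C$ and $\hat t\le C$. The matrix $Z=\sqrt N S_{11}^{-1/2}S_{12}$ is standard Gaussian and independent of $S_{11}$, and

$$p\hat t=\operatorname{tr}S_{22}-\operatorname{tr}S_{11}+\frac1N\operatorname{tr}\big(Z^\top(\hat aS_{11}^{-1}-I)Z\big).$$

The difference of traces has mean zero and variance at most $1$. Let $\lambda_i$ be the eigenvalues of $S_{11}$. Given $S_{11}$, the last term has variance at most $C$ and mean

$$\frac pN\sum_i\Big(\frac{\hat a}{\lambda_i}-1\Big)=\frac pN\sum_i\frac{(\lambda_i-\hat a)^2}{\hat a\lambda_i}\ge\frac{cp}N\Big(\|S_{11}-I\|_F^2-p(\hat a-1)^2\Big).$$

By (4) and $\mathbb E\,p(\hat a-1)^2=2/N$, this mean is at least $cp^3/N^2\ge c\sqrt m$ with probability at least $1-C/p^2$. Chebyshev's inequality then shows that, with probability at least $1-C/m$,

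$$\hat t\ge cm^2/N^2.\tag{7}$$

In particular, $\hat v\ge m^2\hat t\ge cm^{3/2}>2m$.

*Second barrier.* Let $x_i$ be the eigenvalues of $\hat\Psi^{-1/2}\Psi\hat\Psi^{-1/2}$. The excess $\Delta=\ell'(\Sigma')-g(\hat v)$ is a sum of nonnegative terms,

$$\Delta=p\,\psi(a/\hat a)+\sum_i\psi(x_i)+\|\Psi^{-1/2}(W-\hat W)S_{11}^{1/2}\|_F^2.$$

Suppose $v\le\hat v/2$. Then $m^2t\le(\hat a+m^2\hat t)/2$, so $t\le2\hat t/3$. We claim that $\Delta\ge cp\hat t^2$.

This is immediate if $\Delta>p/10$. Otherwise $a\le2\hat a$ and $\operatorname{tr}\Psi\le p(t+a)\le Cp$. By (5) and the Cauchy–Schwarz inequality,

$$|a-\hat a|\le C\sqrt{\Delta/p},\qquad \operatorname{tr}(\hat\Psi-\Psi)\le\|\hat\Psi\|\sum_i(1-x_i)_+\le C\sqrt{p\Delta},$$

$$\|\hat W\|_F^2-\|W\|_F^2\le2\langle\hat W,\hat W-W\rangle\le2\|\Psi^{1/2}\hat WS_{11}^{-1/2}\|_F\sqrt\Delta\le C\sqrt{p\Delta}.$$

The claim follows from

$$\frac{p\hat t}3\le p(\hat t-t)=\operatorname{tr}(\hat\Psi-\Psi)+a\big(\|\hat W\|_F^2-\|W\|_F^2\big)+(a-\hat a)\big(p-\|\hat W\|_F^2\big)\le C\sqrt{p\Delta}.$$

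Together with (7), we obtain

$$g(v)-g(\hat v)\ge cm^5/N^4\qquad\text{for all }0<v\le\hat v/2.$$

The right side exceeds $\log2$ if $N/m^{5/4}$ is small enough, which proves (6). Moreover, $\phi\ge0$ and $\phi(\hat v)\le C\log m$. So no global maximum has $v\le\hat v/2$ once $m^5/N^4\ge C\log m$. This proves (a).

**The convex model.** Take all $\operatorname{diag}(\Sigma',v)$ with $v\ge1+m^2\|\Sigma'-I\|_F$. At $v=2$, the matrix $\Sigma'$ lies within $m^{-2}$ of $I$, where $\|\nabla\ell'\|_F\le C\sqrt m$. This gives the first barrier.

Let $r=\|S'-I\|_F$ and $\hat v=1+m^2r$, so that $g(\hat v)=\ell'(S')$. By (4), $r$ exceeds any prescribed constant if $N/m^2$ is small enough. At $v=\hat v/2$ we have $\|\Sigma'-S'\|_F\ge r/2$. On the other hand, $\ell'(\Sigma')-\ell'(S')$ is the sum of $\psi$ over the eigenvalues of $S'^{-1}\Sigma'$. If it were at most $\log2$, these eigenvalues would be at most $2e$, and (5) would give $\|\Sigma'-S'\|_F\le C$. This contradiction gives the second barrier. $\square$

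For $N=14m$ and large $m$, the global maximum in (a) lies outside the convexity region $\{\Sigma\prec2S\}$. The required dimension may be very large, so this is compatible with favorable simulations in moderate dimension.

## 5 DISCUSSION

We have determined, up to constant factors, the sample size from which the Gaussian evidence has a single stationary point. It is $m^{5/4}$ for linear models and $m^2$ for convex models. In both lower bounds, the additional maximum inflates one variance in exchange for a slightly better fit in many other directions. By Lemma 1, once a stationary point close to $S$ exists, any other stationary point must more than double its variance in some direction. For SBL with a random dictionary, such inflation affects few coefficients, and all stationary points attain the conjectured scaling law.

The results assume Gaussian data and a model that contains the true covariance. They describe the points to which algorithms converge and do not bound iteration counts. The thresholds are worst-case, and particular families such as Toeplitz matrices may become unimodal much earlier. Finding the threshold of a given family, and treating SBL with fewer samples than sources, remain open.

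## A PROOF OF PROPOSITION 1

We may assume that $m$ exceeds a fixed constant, since the probability bound is otherwise vacuous. Let $X$ be the $N\times m$ standard Gaussian data matrix and $G=S-I$. Writing $\{M,M'\}=MM'+M'M$, define

$$H_1=PG,\qquad E=QG,\qquad B_2=-\{H_1,E\},\qquad H_2=PB_2,$$

$$B_3=\{H_2,H_1-E\}+H_1^2E+H_1EH_1+EH_1^2,\qquad H_3=P(B_3-\mathbb EB_3).$$

We prove the proposition for

$$A=I+H_1+H_2+H_3,\qquad Y=G+B_2+B_3-\mathbb EB_3.$$

**Means.** Choose an orthonormal basis $(e_a)$ of the symmetric matrices in which each element lies in $\mathcal L$ or in $\mathcal L^\perp$. Let $G_a=\langle G,e_a\rangle$. The cumulants of Gaussian quadratic forms give

$$\mathbb EG_aG_b=\frac2N\mathbf 1_{a=b},\qquad\mathbb EG_aG_bG_c=\frac8{N^2}\operatorname{tr}(e_ae_be_c).$$

Thus $PG$ and $QG$ are uncorrelated, and $\mathbb EB_2=0$.

Since $\sum_ae_a^2=\frac{m+1}2I$, every matrix $M$ satisfies $\sum_a\|Me_a\|_F^2\le m\|M\|_F^2$. With Bessel's inequality, this yields

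$$\sum_{a,b}\big(\operatorname{tr}Me_ae_b\big)^2\le m\|M\|_F^2,\qquad\sum_{a,b,c}\big(\operatorname{tr}Me_ae_be_c\big)^2\le m^2\|M\|_F^2.\tag{8}$$

Fix a symmetric $Z$ with $\|Z\|_F=1$, and write $\langle Z,B_3\rangle=\sum\tau_{abc}G_aG_bG_c$. Each of the last three terms of $B_3$ contributes coefficients equal to $0$ or $\operatorname{tr}(Ze_ae_be_c)$. The first term contributes

$$-2\operatorname{tr}\big((P\{Z,H_1-E\})\,H_1E\big).$$

Its coefficients are $0$ or $\pm2\operatorname{tr}(Z_ce_ae_b)$, where $Z_c=P\{Z,e_c\}$ and $\sum_c\|Z_c\|_F^2\le4m$. By (8), $\|\tau\|_2\le Cm$. The Cauchy–Schwarz inequality and (8) with $M=I$ give $|\mathbb E\langle Z,B_3\rangle|\le Cm\cdot m^{3/2}/N^2$. Hence

$$\|\mathbb EB_3\|_F\le C\delta.\tag{9}$$

**Concentration.** Lipschitz constants below refer to Frobenius norms. Let $V=V(X)$ be a symmetric random matrix with $\mathbb EV=0$ and $(\mathbb E\|V\|_F^2)^{1/2}\le Cm^2L$. Suppose $V$ is $L$-Lipschitz on a set $\Omega$ with $\mathbb P(\Omega^c)\le Ce^{-m}$. We claim that, for $\|Z\|_F\le1$ and $u\ge0$,

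$$\mathbb P\big(\Omega\cap\{|\langle V,Z\rangle|>L(C+u)\}\big)\le2e^{-u^2/2}.\tag{10}$$

By Kirszbraun's theorem, $V|_\Omega$ has an $L$-Lipschitz extension $\tilde V$. The Gaussian Poincaré inequality gives $\mathbb E\|\tilde V-\mathbb E\tilde V\|_F^2\le m^2L^2$. Furthermore,

$$\mathbb P(\Omega)\,\mathbb E\tilde V=\mathbb E\big[(\tilde V-\mathbb E\tilde V-V)\mathbf 1_{\Omega^c}\big].$$

So $\|\mathbb E\tilde V\|_F\le Cm^2Le^{-m/2}\le CL$. Gaussian concentration for $\langle\tilde V,Z\rangle$ proves (10).

Apply (10) to $Z=P(ww^\top)$, with $w$ in a $1/4$-net of the unit sphere of size at most $9^m$. This gives

$$\|PV\|\le CL\sqrt m\quad\text{with probability at least }1-Ce^{-m}.\tag{11}$$

We use (11) successively for $V=G$, $B_2$ and $B_3-\mathbb EB_3$, with $L=C\varepsilon^{d-1}/\sqrt N$ for $d=1,2,3$. The moment condition holds in each case, because $\|B_d\|_F\le C\|G\|_F^d$ and the singular value tail bound gives

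$$(\mathbb E\|G\|_F^{2d})^{1/2}\le C(\varepsilon\sqrt m)^d\le Cm^2L.$$

The Lipschitz bounds follow by telescoping products and using $\|MM'\|_F\le\|M\|\|M'\|_F$. This involves operator norms only at the two points being compared.

- On $\Omega_0=\{\|G\|\le C\varepsilon\}$ we have $\|X\|\le\sqrt{2N}$, so $G$ is $C/\sqrt N$-Lipschitz. By (11), $\|H_1\|\le C\varepsilon$.
- On $\Omega_1=\Omega_0\cap\{\|H_1\|\le C\varepsilon\}$ we also have $\|E\|\le C\varepsilon$, so $B_2$ is $C\varepsilon/\sqrt N$-Lipschitz. By (11), $\|H_2\|\le C\varepsilon^2$.
- On $\Omega_2=\Omega_1\cap\{\|H_2\|\le C\varepsilon^2\}$, the matrix $B_3$ is $C\varepsilon^2/\sqrt N$-Lipschitz. By (11), $\|H_3\|\le C\varepsilon^3$.

All these bounds hold together with probability at least $1-Ce^{-m}$. They prove Property 1.

**The gradient at $A$.** Put $H=A-I$ and $T=S-A=E-H_2-H_3$. The Neumann series for $A^{-1}$ gives, with errors in operator norm,

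$$\begin{aligned}K_A&=T-\{H,T\}+H^2T+HTH+TH^2+O(\varepsilon^4)\\&=E-H_2-H_3+B_2+B_3+O(\varepsilon^4)\\&=QY+\mathbb EB_3+O(\varepsilon^4).\end{aligned}$$

The error has Frobenius norm at most $C\varepsilon^4\sqrt m=C\delta$. Together with (9), this proves Property 2.

**Low-rank directions.** We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995): $s\ge q$ real polynomials of degree at most $d$ in $q$ variables attain at most $(8eds/q)^q$ sign patterns in $\{-1,0,1\}^s$.

Fix $1\le j\le m$. Write $U=MM^\top$ with $M\in\mathbb R^{m\times j}$, and let $z_a=\langle Q(MM^\top),e_a\rangle$. Consider the polynomials

$$z_a\qquad\text{and}\qquad z_a^2-(i/m^2)^2\|z\|_2^2,\qquad i=1,\dots,m^2.$$

There are at most $2m^4$ of them, and they have degree at most four in the $mj$ entries of $M$. Suppose two matrices with $z\ne0$ have the same sign pattern. Their normalized vectors $z/\|z\|_2$ then differ by at most $m^{-2}$ in each coordinate, and by at most $1/m$ in norm. Hence the matrices $QU/\|QU\|_F$ admit a deterministic $1/m$-net of size at most $\exp(Cmj\log m)$.

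On $\Omega_2$, the matrix $Y$ is $C/\sqrt N$-Lipschitz and satisfies $\|Y\|_F\le Cm/\sqrt N$. It also meets the mean and moment conditions of (10). Take $u=C\sqrt{mj\log m}$ in (10), and a union bound over the net and over $j$. With probability at least $1-Ce^{-m}$, every net point $Z$ satisfies

$$|\langle Y,Z\rangle|\le C\sqrt{mj\log(m)/N}.$$

Passing from the net to the whole set costs at most $\|Y\|_F/m\le C/\sqrt N$. This proves Property 3. $\square$

## B PROOF OF THEOREM 3

**A consequence of Assumption 1(i).** A restricted isometry constant of order $2k$ below $4/\sqrt{41}$ implies the robust null space property (Foucart and Rauhut, 2013, Theorem 6.13). The matrix in (i) is the traceless part of $\mathcal Ah$, so its norm is at most $\|\mathcal Ah\|_F$. Thus there is an absolute $\theta<1$ such that, for all $h$ and $|J|\le k$,

$$\|h_J\|_2\le\theta\|h_{J^c}\|_1/\sqrt k+C\|\mathcal Ah\|_F.\tag{12}$$

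We combine this with nonnegativity, as Fengler et al. (2021) do for least squares. If $h\ge0$ outside $J=\operatorname{supp}\gamma^*$, then

$$\|h_{J^c}\|_1\le\|h_J\|_1+\operatorname{tr}\mathcal Ah\le\|h_J\|_1+\sqrt m\,\|\mathcal Ah\|_F.$$

Since $m\le k$, this and (12) give the first bound in

$$\|h\|_1\le C\sqrt k\,\|\mathcal Ah\|_F,\qquad\|h\|_2\le C\|\mathcal Ah\|_F.\tag{13}$$

The second follows by applying (12) to the $k$ entries of largest modulus. The remaining entries have Euclidean norm at most $\|h\|_1/\sqrt k$.

**Few variances are inflated.** Rescale so that $\|\Sigma_*\|=1$, which implies $\gamma_i^*\le1$. Work on the event (1) for the whitened data. Let $\hat\gamma$ be stationary with covariance $\Sigma$, and put $h=\hat\gamma-\gamma^*$. Lemma 1 with $A=\Sigma_*$ and Theorem 1 give

$$\mathcal Ah=R+U,\qquad\|R\|_F\le2D,\qquad j:=\operatorname{rank}U\le4D^2,\qquad D\le Cm/\sqrt N.$$

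Since $\Sigma_*+R\preceq2I$, the matrix $\Sigma$ has at most $j$ eigenvalues above $2$.

Let $T=\{i:\hat\gamma_i>4\}$. The matrix $\Phi_T\Phi_T^\top\preceq\Sigma/4$ has trace $|T|$, rank at most $|T|$, and at most $j$ eigenvalues above $1/2$. Bounding the sum of those eigenvalues by Assumption 1(ii), we get

$$|T|\le\frac{|T|}2+bj+b|T|\,\frac{j+\log(en)}m.$$

Here $j/m\le Cm/N$ is small. Condition (3) forces $m\ge1/c$ and $\log(en)\le\sqrt m+2\log m$, so $\log(en)/m$ is small as well. Consequently $|T|\le4bj$.

**The other variances are accurate.** Let $h'$ equal $h$ outside $T$ and zero on $T$, and put $x=\|\mathcal Ah'\|_F$. Then $\|h'\|_\infty\le4$, and (13) applies to $h'$. The matrix

$$\mathcal Ah'-R=U-\mathcal A(h-h')$$

has rank $r\le j+|T|\le CD^2$.

Integrate Assumption 1(ii) over the level sets of $|h'|$, using $s\log(en/s)\le\sum_{i\le s}\log(en/i)$. This gives

$$\pm\mathcal Ah'\preceq\mathcal A|h'|\preceq b\big(4+\|h'\|_1/m\big)I+X,\qquad\operatorname{tr}X\le\frac bm\sum_i|h'|_{(i)}\log\frac{en}i,$$

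where $X\succeq0$ and $|h'|_{(i)}$ is the decreasing rearrangement of $|h'|$. Split the sum at $i=k$ and use $\sum_{i\le k}\log^2(en/i)\le Ck\log^2(en/k)$. By (13) and (3),

$$\operatorname{tr}X\le\frac{C\log(en/k)}m\big(\sqrt k\,\|h'\|_2+\|h'\|_1\big)\le\frac x4.$$

The $r$ eigenvalues of $\mathcal Ah'$ of largest modulus therefore have Euclidean norm at most $b\sqrt r\,(4+\|h'\|_1/m)+x/4$. By the Eckart–Young theorem, the other eigenvalues have Euclidean norm at most $\|R\|_F$. Using (13) again,

$$x\le CD+C\frac{D\sqrt k}m\,x+\frac x4.$$

The factor $D\sqrt k/m\le C\sqrt{k/N}$ is small, so $x\le CD$. Hence

$$\|h'\|_2\le CD,\qquad\|h'\|_1\le C\sqrt k\,D,\qquad\|\mathcal Ah'-R\|_*\le\sqrt r\,(x+2D)\le CD^2.\tag{14}$$

Part (a) follows from $\sum_i\min(h_i^2,1)\le\|h'\|_2^2+|T|\le CD^2$.

**Part (b).** Let $K=K_{\Sigma_*}$. By (1), $\|K\|\le C\kappa\varepsilon$. Each $\varphi_i^\top K\varphi_i$ is distributed as $\chi_N^2/N-1$ times a factor of at most $\kappa$. Thus, with probability at least $1-1/n$,

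$$\max_i|\varphi_i^\top K\varphi_i|\le C\kappa\sqrt{\log(n)/N}.$$

By (2) and (14),

$$D^2\le2\langle K,\mathcal Ah'\rangle+2\|K\|\,\|R-\mathcal Ah'\|_*\le C\kappa\sqrt{\frac{k\log n}N}\,D+C\kappa\varepsilon D^2.$$

For $N\ge C\kappa^2k\log n$, we conclude that $D\le C\kappa\sqrt{k\log(n)/N}\le1/21$ at every stationary point. After whitening, Lemma 2 shows that all stationary $\hat\gamma$ have the same covariance, so all are global maxima. Moreover $j=0$, so $T$ is empty and $h=h'$. The error bound follows from (14). $\square$

**Assumption 1(ii) for random dictionaries.** Write $\varphi_i=g_i/\|g_i\|_2$ with independent $g_i\sim\mathcal N(0,I/m)$. With probability at least $1-ne^{-cm}$, which tends to one under (3), all $\|g_i\|_2^2\ge1/2$. Then $\Phi_J\Phi_J^\top\preceq2G_JG_J^\top$, where $G_J$ has columns $g_i$, $i\in J$.

For $|J|=s$, we have $\mathbb E\|G_J\|\le1+\sqrt{s/m}$. So $G_J$ lies in the operator norm ball of radius $2(1+\sqrt{s/m})$ with probability at least $1/2$. By Gaussian isoperimetry, its squared Frobenius distance from that ball exceeds $6s\log(en/s)/m$ with probability at most $(en/s)^{-3s}$. These probabilities sum to at most $1/n$ over all $J$.

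Outside this event, $G_J=G'+G''$ with $\|G'\|^2\le8(1+s/m)$ and $\|G''\|_F^2\le6s\log(en/s)/m$. Therefore

$$\Phi_J\Phi_J^\top\preceq32(1+s/m)I+4G''G''^\top,$$

which is Assumption 1(ii) with $b=32$. $\square$
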